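# Estimating Treatment Effects with ICA When Covariates Share Common Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) recovers the treatment effect in a linear model whose covariates are independent sources (Reizinger et al., 2026). If the covariates share $k$ latent factors, there are $k$ more sources than ICA has outputs. We ask which sources ICA gives up. As the number of covariates grows, we determine the form of all global optima of the mutual information and kurtosis losses. ICA discards the $k$ least non-Gaussian sources, even if they are exactly recoverable, and spreads them thinly over its remaining components. A treatment or outcome noise that is not discarded is separated with no error at all, and one such noise suffices to give the exact effect. One common factor is therefore harmless. Two need not be: with Laplace covariate sources and uniform noises, every row of every kurtosis-optimal unmixing matrix reports the wrong effect.

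## 1 Introduction

This work examines treatment effect estimation by ICA (Comon, 1994; Hyvärinen, 1999) when the covariates are correlated. Building on Shimizu et al. (2006), Reizinger et al. (2026) studied a linear version of the Partially Linear Regression (PLR) model (Robinson, 1988). They showed that the effect of a treatment $T$ on an outcome $Y$ can be read off the unmixing matrix of $(X,T,Y)$. Their guarantees take the covariates $X$ to be independent sources or a Gaussian block. Covariates such as the prices of competing products are rarely of either kind, because shared causes make them move together.

Adding $k$ such common factors leaves the causal problem unchanged. All confounding still passes through $X$, and the treatment and outcome noises are still linear functions of the data. ICA, however, now has $k$ too few outputs. *Which sources does it give up, and does the treatment effect survive?* One expects it to keep the two noises, since it can reproduce them without error. We show that this advantage counts for nothing, and that the ranking of the sources by non-Gaussianity decides the matter. Our **main contributions** are the following:

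- We prove that ICA discards the $k$ least non-Gaussian sources of a slightly overcomplete mixture, and we give the limiting form of its unmixing matrix (Thm. 3.1).
- We prove that a retained noise is separated exactly at finite dimension (Thm. 3.2). This gives a ranking condition for exact effect recovery and shows that one factor is tolerated under any ranking (Cor. 3.3). A non-asymptotic result covers any number of factors (Prop. 3.4).
- We show that with two factors every row can report a wrong effect (Thm. 4.1), and that random loadings make the reported effects Cauchy distributed (Prop. 4.2).

## 2 Background

**Linear PLR.** We observe $Z=(X,T,Y)$, where $X\in\mathbb R^d$,
$$T=a^\top X+\eta,\qquad Y=b^\top X+\theta T+\varepsilon, \tag{1}$$
and $X,\eta,\varepsilon$ are independent and centered. We choose units so that $\operatorname{Var}\eta=\operatorname{Var}\varepsilon=1$.

**Independent Component Analysis.** ICA selects a square unmixing matrix $W$, with rows $w_i^\top$, by minimizing a loss. Let $h$ denote differential entropy and $\kappa$ the fourth cumulant. We treat two classical losses:
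$$L_{\rm MI}(W)=\sum_i h(w_i^\top Z)-\log|\det W|\quad\text{over invertible }W,$$
$$L_{\rm kurt}(W)=-\sum_i|\kappa(w_i^\top Z)|\quad\text{over }W\text{ with }\operatorname{Cov}(WZ)=I.$$
The first is the mutual information of the components, up to a constant. The second underlies symmetric FastICA with the cubic nonlinearity (Miettinen et al., 2015). Each loss has its own *index of non-Gaussianity* for a standardized source $S_j$:
$$\chi_j=\tfrac12\log(2\pi e)-h(S_j)\ \text{ for }L_{\rm MI},\qquad \chi_j=|\kappa_j|=|\kappa(S_j)|\ \text{ for }L_{\rm kurt}.$$
As in Reizinger et al. (2026), the object of study is the optimum of the population loss.

**Overcomplete mixtures.** With more sources than observed variables, the mixing matrix can be identifiable even though the sources cannot all be recovered (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Dedicated estimators exist for factor models (Bonhomme and Robin, 2009) and for causal effects (Tramontano et al., 2024). Ge and Ma (2017) study local maxima of the one-component quartic objective. These results do not say what ordinary square ICA returns on such data.

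**Dependent sources.** The closest earlier work concerns the separation principle proposed by Cardoso (1998), according to which ICA does not mix independent groups of variables. Szabó et al. (2012) prove it when each group satisfies an entropy power inequality, as spherical groups do. Mesters et al. (2026) show that ICA can reverse a causal order when the noises themselves are dependent. In our model the noises are fully independent. Our results imply that the separation principle can fail there, but their purpose is to determine the optimum and to say which sources are separated.

### 2.1 Role of Non-Gaussianity With and Without Factors

With independent covariates, it is enough for the noises to be non-Gaussian. With common factors, it matters how non-Gaussian they are compared with the other sources.

| Covariates | Reference | Noises $\eta,\varepsilon$ | Reported effect |
|---|---|---|---|
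| independent or Gaussian | Reizinger et al. (2026) | non-Gaussian | exact |
| one factor, large $d$ | Cor. 3.3 | any ranking | exact |
| $k$ factors, large $d$ | Cor. 3.3 | one outranks $k$ other sources | exact |
| any mixture, kurtoses of one sign | Prop. 3.4 | one has the largest index | exact |
| two factors, large $d$ | Thm. 4.1 | the two smallest indices | can be wrong in every row |

## 3 Estimating Treatment Effects under Common Factors

**Method summary.** The estimator runs ICA on $Z$, selects the row that represents $\varepsilon$, and normalizes its coefficient on $Y$. Any row with $W_{iY}\ne0$ thus *reports* the effect
$$\theta_i=-\frac{W_{iT}}{W_{iY}}=\theta-\frac{\text{coefficient of }\eta\text{ in }w_i^\top Z}{\text{coefficient of }\varepsilon\text{ in }w_i^\top Z}. \tag{2}$$
The second equality holds because these two coefficients are $W_{iT}+\theta W_{iY}$ and $W_{iY}$. Our results describe all rows, so we need not fix a selection rule.

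### 3.1 Factor PLR

**Definition 3.1 (Factor PLR).** This is model (1) with $X=\xi+\Gamma H$, where $\Gamma\in\mathbb R^{d\times k}$. The $m=d+k+2$ sources $S=(\xi,H,\eta,\varepsilon)$ are independent and standardized, and the $\xi_j$ are identically distributed.

We call a source $U$ with density $f$ *regular* if its Fisher information
$$\mathcal I(U)=\sup_{\psi\in C_c^\infty}\mathbb E[2\psi'(U)-\psi(U)^2]$$
is finite and $\mathrm{KL}(f(\cdot-v)\,\|\,f)\le\frac12\mathcal I(U)v^2+C|v|^3$ for all $v$. Laplace and logistic laws are regular.

Our main theorem holds for the following larger class of models. Write $\chi_*$ for the $(k+1)$-st smallest of $\chi_1,\dots,\chi_m$.

**Assumption 3.1 (Slightly overcomplete mixtures).** Fix $k\ge1$. Along a sequence $m\to\infty$, we observe $Z=\mathbf AS\in\mathbb R^{m-k}$, where $\mathbf A$ has full row rank, and:

1. The sources are independent and standardized, with finite fourth moments. A fixed number of *special* sources have arbitrary fixed laws. The other, *bulk*, sources share one fixed law.
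2. The kernel is spread out: $\nu:=\max\{\|x\|_\infty:\mathbf Ax=0,\ |x|=1\}\to0$.
3. At most $k$ sources have index zero, so $\chi_*>0$.
4. For $L_{\rm MI}$, all sources have finite entropy, and those with $\chi_j\ge\chi_*$ are regular.

In the factor PLR, the bulk is $\xi$ and the kernel is $\{(-\Gamma v,v,0,0)\}$. Condition 2 therefore holds whenever the rows $\Gamma_j$ satisfy $(1+\max_j|\Gamma_j|^2)/\lambda_{\min}(\Gamma^\top\Gamma)\to0$.

### 3.2 Which Sources Does ICA Discard?

We first fix a convenient scale for each source.

- For $L_{\rm kurt}$, put $\sigma_j=1$ and $t=1$.
- For $L_{\rm MI}$, put $\sigma_j=e^{(\chi_j-\chi_*)_+}$ and $\iota_j=\mathcal I(S_j)/\sigma_j^2$. Put $t=1/\iota$, where $\iota$ is the bulk value of $\iota_j$.

Let $\tilde S_j=\sigma_jS_j$ and $\tilde{\mathbf A}=\mathbf A\operatorname{diag}(\sigma)^{-1}$. The components are $WZ=G\tilde S$ with $G=W\tilde{\mathbf A}$. Since $L_{\rm MI}$ ignores the scale of each row, we take the rows of $G$ to be unit vectors. Let the columns of $N\in\mathbb R^{m\times k}$ be an orthonormal basis of $\ker\tilde{\mathbf A}$, and let $P=I-NN^\top$.

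For a set $D$ of $k$ sources, let $E$ have columns $e_j$, $j\in D$. Let $\Pi$ have rows $e_j^\top$, $j\notin D$, and put $M=\Pi N$.

**Theorem 3.1 (Selection rule).** *Under Assumption 3.1, either loss has a global optimum. For every sequence of global optima there are sets $D$ and orthogonal $k\times k$ matrices $O$ such that, up to the order and signs of the rows,*
$$\big\|G-\Pi P-\sqrt t\,MOE^\top\big\|_F\to0. \tag{3}$$
*For all large $m$, the set $D$ consists of $k$ least non-Gaussian sources: $\max_{j\in D}\chi_j\le\min_{j\notin D}\chi_j$.*

The proof is in Appx. A.2. We call the sources in $D$ *discarded* and the others *retained*. By (3), each component has correlation tending to one with its own retained source. A discarded source has correlation tending to zero with every component.

The mechanism is as follows. Every source is almost a linear function of $Z$, so ICA can approximate any $m-k$ of them by their projections $\Pi P\tilde S$. These projections are nearly linearly dependent in $k$ directions. ICA restores full rank by adding a little of the discarded sources to every component. To leading order, the cost of this padding depends only on its variance. The cheapest sources to use are then those that would have earned the least as components.

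### 3.3 Tolerating One Factor

Call a source $S_s$ *recoverable* if it is a linear function of $Z$, that is, if $N^\top e_s=0$. Both $\eta$ and $\varepsilon$ are recoverable. Say that $W$ *separates* $S_s$ if one component is a multiple of $S_s$ and no other component involves $S_s$. The next result, proved in Appx. A.3, removes the error term in (3) for such sources.

**Theorem 3.2 (Exact separation).** *Under Assumption 3.1, for all large $m$, every global optimum of either loss separates each recoverable source that it retains.*

**Corollary 3.3 (Exact treatment effects).** *Consider a factor PLR satisfying Assumption 3.1. Suppose that $k=1$, or that one of $\eta,\varepsilon$ has a strictly larger index than $k$ other sources. Then, for all large $d$ and every global optimum of either loss, every row with $W_{iY}\ne0$ reports $\theta_i=\theta$.*

In particular, Gaussian factors are harmless. The corollary also applies when $\varepsilon$ is discarded and no component resembles it, provided that $\eta$ is retained. With a fixed number of treatments that have independent noises, it applies to each effect separately.

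### 3.4 Tolerating Arbitrarily Many Factors

For the kurtosis loss, the most non-Gaussian source needs no asymptotics. The proof is in Appx. A.4.

**Proposition 3.4 (Any number of factors).** *Let $Z=\mathbf AS$, where $\mathbf A$ is any matrix of full row rank. Let the sources be independent and standardized, with kurtoses that are all nonnegative or all nonpositive. If a recoverable source has $|\kappa_s|=\max_j|\kappa_j|>0$, then every global optimum of $L_{\rm kurt}$ separates it.*

If this source is $\eta$ or $\varepsilon$, the effect is exact for all $d$, $k$ and $\Gamma$. The threshold for separation cannot be lowered. By Thm. 3.1, one factor suffices to discard a noise whose index is slightly below that of all other sources.

### 3.5 Local Optima

The ranking determines only which optimum is global. The proof of the following is in Appx. A.5.

**Proposition 3.5 (Any sources can be lost locally).** *Under Assumption 3.1, let $D$ be any set of $k$ sources that contains all those with zero kurtosis. For large $m$, the loss $L_{\rm kurt}$ has a local optimum satisfying (3) with this $D$.*

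## 4 Failure with Two Factors

The next two results, proved in Appx. A.6, show what can happen when both noises are discarded.

**Theorem 4.1 (Every row is wrong).** *Let $d$ be even. Let $X_j=\xi_j+H_1$ for $j\le d/2$ and $X_j=\xi_j+H_2$ for $j>d/2$. Let all $\xi_j$ and both factors be Laplace, and let $\eta,\varepsilon$ be uniform. For any $a,b,\theta$ and any sequence of global optima of $L_{\rm kurt}$, eventually every row has $W_{iY}\neq0$, and*
$$\max_i\big||\theta_i-\theta|-1\big|\to0\qquad(d\to\infty).$$

For fixed $d$, the minimizers of the empirical kurtosis loss approach the set of population minimizers almost surely. For a large fixed $d$, the resulting estimator is therefore inconsistent however its row is selected.

**Proposition 4.2 (Random loadings).** *Consider a factor PLR whose sources satisfy Assumption 3.1, with $\chi_\eta,\chi_\varepsilon<\chi_*$. Let $\Gamma_1,\Gamma_2,\dots$ be independent $\mathcal N(0,I_k)$ vectors. Almost surely, for any sequence of global optima of either loss, the empirical distribution of the errors $\theta_i-\theta$ converges to the standard Cauchy law.*

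For example, take $k=2$, Laplace $\xi_j$ and $H_l$, and logistic noises. Their respective negentropies are about $0.072$ and $0.014$, and their kurtoses are $3$ and $1.2$. The proposition then applies to both losses.

## 5 Discussion, Limitations, and Future Work

Common factors make the sources compete for the outputs of ICA. The least non-Gaussian ones lose, and the treatment effect survives if at least one of the two noises remains. The failures in §4 are failures of reading the effect from one row. Least squares remains exact in all our models. After whitening, it coincides with the pooled ratio $-\sum_iW_{iT}W_{iY}/\sum_iW_{iY}^2$, because $W^\top W=\operatorname{Cov}(Z)^{-1}$.

Several questions remain open. (1) Apart from Prop. 3.4, we fix $k$, assume a common bulk law, and give no explicit threshold on $d$. (2) We do not treat the `logcosh` loss or determine which local optimum FastICA reaches from a random start, and we report no simulations. (3) For $L_{\rm MI}$, we show that the rows disagree, but not that every selection rule fails.

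## A Proofs

Throughout, $\|\cdot\|$ is the Frobenius norm, and $A\approx B$ means $\|A-B\|\to0$. Positive constants $c,C$ do not depend on $m$.

Call a source *weak* if $\chi_j<\chi_*$ and *strong* if $\chi_j>\chi_*$. For large $m$, the value $\chi_*$ is constant and bulk sources are not weak. A $k$-set consists of least non-Gaussian sources exactly when it contains every weak source and no strong source. Each row of $N$ has norm at most $C\nu$, so any bounded number of its rows is negligible.

We use three standard results.

- **Entropy power inequality** (Stam, 1959; Carlen and Soffer, 1991). For independent $U_l$ with finite variance and entropy, and $\sum c_l^2=1$, we have $h(\sum c_lU_l)\ge\sum c_l^2h(U_l)$. With two summands and nonzero coefficients, equality forces both to be Gaussian.
- **Stam's inequality** (Stam, 1959). $\mathcal I(U)e^{2h(U)}\ge2\pi e$.
- **Mutual information** (Polyanskiy and Wu, 2025, Ch. 4). It is weakly lower semicontinuous and obeys the Donsker–Varadhan lower bound. For every law $\mu$, it satisfies $\mathrm{MI}(V;V')\le\mathbb E\,\mathrm{KL}(P_{V'|V}\|\mu)$.

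### A.1 A Common Form for the Two Losses

As $W$ varies, $G$ ranges over the matrices of full row rank with unit rows $g_i^\top$ and $GN=0$. For $L_{\rm kurt}$ we also have $GG^\top=I$, and hence $G^\top G=P$. Put $\Sigma=GG^\top$ and $\varphi(x)=x-1-\log x\geq0$. Unit rows give $\operatorname{tr}\varphi(\Sigma)=-\log\det\Sigma$. Up to an additive constant, each loss therefore equals
$$\Psi(G)=\sum_iF(g_i)+\tfrac12\operatorname{tr}\varphi(\Sigma),$$
where
$$F(g)=h(g^\top\tilde S)-\tfrac12\log(2\pi e)+\chi_*\quad\text{for }L_{\rm MI},$$
$$F(g)=\sum_l\max(\chi_l,\chi_*)g_l^2-\Big|\sum_l\kappa_lg_l^4\Big|\quad\text{for }L_{\rm kurt}.$$
In the second case, the quadratic terms add up to a constant because $G^\top G=P$.

The following is a uniform form of de Bruijn's identity for non-Gaussian perturbations (cf. Rioul, 2011).

**Lemma A.1.** *Let $U,V$ be independent, let $U$ have finite variance and entropy, and let $\mathbb EV=0$ and $\mathbb E|V|^3<\infty$. For every $\psi\in C_c^\infty$,*
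$$h(U+V)-h(U)\ge\mathbb EV^2\cdot\mathbb E[\psi'(U)-\tfrac12\psi(U)^2]-C_\psi\mathbb E|V|^3,$$
*where $C_\psi$ depends only on $\psi$. If $U$ is regular, then also $h(U+V)-h(U)\le\frac12\mathcal I(U)\mathbb EV^2+C\,\mathbb E|V|^3$.*

*Proof.* The entropy difference is $\mathrm{MI}(V;U+V)$. The upper bound follows by taking $\mu$ to be the law of $U$.

For the lower bound, use the function $\tau(x)=\log(1+x+x^2/2)$ of Catoni (2012). It satisfies $\tau(x)\ge x-C|x|^3$ on $\mathbb R$. The Donsker–Varadhan bound with test function $\tau(V\psi(U+V))$, together with $\mathbb EV=0$, gives
$$\mathrm{MI}\ge\mathbb E[V\psi(U+V)]-C_\psi\mathbb E|V|^3-\tfrac12\mathbb EV^2\,\mathbb E\psi(U+V)^2.$$
Expand $\psi$ around $U$ and use $\mathbb EV^2\,\mathbb E|V|\le\mathbb E|V|^3$. ∎

For a unit vector $g$, let $j$ be a non-weak index maximizing $|g_j|$, and put $r=g-g_je_j$. Define
$$q_{jl}=\tfrac12(\iota_j\sigma_l^2-1)\ \text{ for }L_{\rm MI},\qquad q_{jl}=\chi_j+\max(\chi_l,\chi_*)\ \text{ for }L_{\rm kurt}.$$
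Stam's inequality gives $\iota_j\ge e^{2\chi_*}>1$ for non-weak $j$. Hence $q_{jl}\ge c$ for both losses.

**Lemma A.2.** *The function $F$ is lower semicontinuous. Uniformly in $m$ and $g$:*

*(a) $F(g)=\sum_lq_{jl}r_l^2+o(|r|^2)$ as $|r|\to0$;*

*(b) $F(g)\ge c|r|^2$.*

*Proof for $L_{\rm kurt}$.* Continuity is clear. Part (a) follows from $|\sum\kappa_lg_l^4|=\chi_j(1-|r|^2)^2+O(|r|^4)$.

For (b), we have $F\ge\sum_l[\max(\chi_l,\chi_*)g_l^2-\chi_lg_l^4]$, and every term is nonnegative. A weak $l$ contributes at least $(\chi_*-\chi_l)g_l^2$. A non-weak $l\ne j$ has $g_l^2\le\frac12$ and contributes at least $\chi_*g_l^2/2$.

*Proof for $L_{\rm MI}$.* If $g_l\neq0$, then $h(g^\top\tilde S)=h(g_l\tilde S_l)+\mathrm{MI}(\tilde S_{-l};g^\top\tilde S)$. This gives lower semicontinuity.

For (a), write $F(g)=\log|g_j|+h(S_j+V)-h(S_j)$ with $V=r^\top\tilde S/(g_j\sigma_j)$. Bounded fourth moments give $\mathbb E|V|^3\le C|r|^3$ for small $|r|$. Apply both bounds of Lemma A.1, choosing a nearly optimal $\psi$ for each of the finitely many source laws.

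By (a), part (b) holds for small $|r|$. It remains to bound $F$ away from zero when $|r|^2\ge3\delta$, for a fixed $\delta>0$. For any partition of the coordinates into blocks $J$, the entropy power inequality gives
$$F(g)\ge\sum_{J:\,g_J\ne0}|g_J|^2F(g_J/|g_J|).$$
A singleton $l$ has $F=(\chi_*-\chi_l)_+$, so $F\geq0$. Next consider unit vectors supported on two non-weak indices, with the ratio of the smaller to the larger absolute entry bounded below. On these, $F$ is bounded away from zero, by the equality case, lower semicontinuity, compactness, and the finiteness of the set of laws.

If the weak coordinates have squared mass at least $\delta$, use singletons. Otherwise, sort the absolute non-weak entries as $y_1\ge y_2\ge\cdots$, padding with zeros. Then $\sum_{l\ge2}y_l^2\ge2\delta$.

If $y_2^2\ge\delta/2$, use the block $\{1,2\}$. If not, use the blocks $\{2,3\},\{4,5\},\dots$, and call a block unbalanced when its ratio is below $\frac12$. The leading entries of successive unbalanced blocks at least halve, so these blocks have total squared mass at most $\frac54\cdot\frac43y_2^2<\delta$. The balanced blocks thus have squared mass at least $\delta$. In every case $F\ge c(\delta)>0$. ∎

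### A.2 Proof of Theorem 3.1

Give $\Psi$ the value $+\infty$ at singular $\Sigma$. It is then lower semicontinuous on a compact set, so an optimum exists.

Let $Q$ be diagonal with entries $q_{jl}$, $l=1,\dots,m$, for a bulk index $j$. These entries equal a constant $q>0$ when $l$ is not strong, and are at least $q+c$ when $l$ is strong. Let $\bar q$ be the entry for bulk $l$, so that $QN\approx\bar qN$. Put
$$\Lambda=\bar q+qt+\tfrac12\varphi(t).$$
For $L_{\rm MI}$ we have $q=(\iota-1)/2$, so $t=1/\iota$ is the unique minimizer of $x\mapsto qx+\frac12\varphi(x)$.

**Step 1: a competitor.** Let $D$ consist of $k$ least non-Gaussian sources. Then $QE=qE$, $E^\top N\approx0$ and $M^\top M\approx I$. The matrix $G^0=(\Pi+\sqrt t\,ME^\top)P$ satisfies $G^0N=0$ and
$$G^0\approx\Pi+R^0,\qquad R^0=M(\sqrt t\,E-N)^\top,\qquad G^0G^{0\top}\approx I-(1-t)MM^\top.$$
The rows $M_i$ of $M$ are uniformly small and $\|M\|^2\le k$, so $\sum_i|M_i|^4\to0$. Normalizing the rows (for $L_{\rm MI}$) or multiplying by $(G^0G^{0\top})^{-1/2}$ (for $L_{\rm kurt}$) therefore gives a feasible $G^1\approx G^0$.

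By the Hoffman–Wielandt inequality, the spectrum of $G^1G^{1\top}$ is within $o(1)$ in $\ell^2$ of $(t,\dots,t,1,\dots,1)$, with $k$ copies of $t$. Since $\varphi(x)=O((x-1)^2)$ near $1$, we get $\operatorname{tr}\varphi(G^1G^{1\top})\to k\varphi(t)$.

The entries of $R^0$ in the positions selected by $\Pi$ are $-|M_i|^2$. Hence the residuals $r$ of the rows of $G^1$ are uniformly small and form a matrix $\approx R^0$. The boundedly many rows matched with special sources contribute $o(1)$. Lemma A.2(a) gives
$$\sum_iF(g_i^1)=\operatorname{tr}(R^0QR^{0\top})+o(1)=k(\bar q+qt)+o(1).$$
Thus $\min\Psi\le k\Lambda+o(1)$.

**Step 2: a matching lower bound.** Let $G$ be optimal. Choose signs so that $g_i=\alpha_ie_{j(i)}+r_i$ with $\alpha_i\ge0$, as in Lemma A.2. Now let $\Pi$ and $R$ have rows $e_{j(i)}^\top$ and $r_i^\top$. Step 1 and Lemma A.2(b) show that $\|R\|\le C$ and that the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$.

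Rows with sufficiently small residuals have distinct indices $j(i)$. Indeed, two rows with the same index and residual norms at most $\rho$ would give $\Sigma$ an eigenvalue at most $2\rho^2$.

Call row $i$ *good* if $j(i)$ is in the bulk and $|r_i|^2\le\nu$. At most $C/\nu$ rows are not good, so at most $C/\nu$ indices are missed by the good rows. The rows of $N$ at these indices have total squared norm at most $C\nu$.

Obtain $\Pi_0,R_0$ from $\Pi,R$ by setting the rows that are not good to zero. Put $M_0=\Pi_0N$ and $B=M_0^\top G$. Then
$$M_0^\top\Pi_0\approx N^\top,\qquad M_0^\top M_0\approx I,\qquad \operatorname{diag}(\alpha)M_0\approx M_0.$$
The constraint $GN=0$ now has two consequences:
$$R_0N=-\operatorname{diag}(\alpha)M_0\approx-M_0,\qquad B=BP\approx N^\top P+M_0^\top R_0P=M_0^\top R_0P. \tag{4}$$
The second implies $\|R_0P\|^2=\|B\|^2+\|R_0P-M_0B\|^2+o(1)$.

By Lemma A.2(a), the good rows cost $\operatorname{tr}(R_0QR_0^\top)+o(1)$. Split $R_0=R_0NN^\top+R_0P$ and use $QN\approx\bar qN$ to obtain
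$$\sum_{\rm good}F(g_i)=k\bar q+q\|B\|^2+q\|R_0P-M_0B\|^2+\|R_0P(Q-qI)^{1/2}\|^2+o(1). \tag{5}$$

For the determinant term, $\varphi$ is strongly convex on a fixed interval containing the spectrum of $\Sigma$. For every unit vector $x$, Jensen's inequality therefore gives
$$x^\top\varphi(\Sigma)x\ge\varphi(x^\top\Sigma x)+c\,|\Sigma x-(x^\top\Sigma x)x|^2.$$
Sum this over an orthonormal eigenbasis of the compression of $\Sigma$ to the range of $M_0$. Since $\varphi\ge0$, $M_0^\top M_0\approx I$ and $M_0^\top\Sigma M_0=BB^\top$, we get
$$\operatorname{tr}\varphi(\Sigma)\ge\operatorname{tr}\varphi(BB^\top)+c\|\Sigma M_0-M_0BB^\top\|^2-o(1). \tag{6}$$
Combine (5), (6) and Lemma A.2(b) for the remaining rows:
$$\begin{aligned}\Psi(G)\ge{}&k\bar q+\operatorname{tr}\big[qBB^\top+\tfrac12\varphi(BB^\top)\big]+q\|R_0P-M_0B\|^2+\|R_0P(Q-qI)^{1/2}\|^2\\&+c\|\Sigma M_0-M_0BB^\top\|^2+c\|R-R_0\|^2-o(1).\end{aligned}$$
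The first two terms sum to at least $k\Lambda-o(1)$. For $L_{\rm MI}$, this is the minimizing property of $t$. For $L_{\rm kurt}$, it holds because $BB^\top=M_0^\top M_0\approx I$. Comparing with Step 1, all four squared norms tend to zero, and $BB^\top\approx tI$.

**Step 3: the form of the optimum.** Since $R\approx R_0$, we have $\max_i|r_i|\to0$. All the $j(i)$ are therefore distinct. Let $D$ be the set of $k$ indices they miss. It contains every weak source, by the definition of $j(i)$.

We have $M=\Pi N\approx M_0$ and $\sum_i(1-\alpha_i)^2\le\sum_i|r_i|^4\to0$. Together with (4) and $R_0P\approx M_0B$, this gives
$$G\approx\Pi+R_0\approx\Pi-MN^\top+MB=\Pi P+MB.$$
It follows that $\Sigma M_0=GB^\top\approx\Pi B^\top+MBB^\top$. Since also $\Sigma M_0\approx MBB^\top$, we get $\Pi B^\top\approx0$, and so $B\approx BEE^\top$.

The square matrix $BE$ then satisfies $(BE)(BE)^\top\approx tI$. Hence $BE\approx\sqrt t\,O$ with $O$ orthogonal, which proves (3).

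Finally, each column of $R_0P$ indexed by $D$ has norm tending to $\sqrt t$. Since $R_0P(Q-qI)^{1/2}\approx0$, the set $D$ contains no strong source for large $m$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

Take any sequence of optima that retain a recoverable source $s$, and let $j(1)=s$. Write $g_i=x_ie_s+u_i$ with $u_i\perp e_s$, so that $x=Ge_s$. Put $\alpha=x_1$ and $v=x-\alpha e_1$. Since $N^\top e_s=0$, relation (3) gives $\alpha\to1$, $|u_1|\to0$ and $|v|\to0$. We must show that eventually $u_1=0$ and $v=0$.

**Mutual information.** Let $\mathbf U$ have rows $u_i^\top$, $i\ge2$. In this part, omit the first rows of $v$ and $M$, which are zero. By (3),
$$\mathbf U\mathbf U^\top\approx I-(1-t)MM^\top.$$
The rows of $\mathbf U$ are thus a basis of the orthogonal complement of $e_s$ and the columns of $N$. So $u_1=\mathbf U^\top z$ with $z=(\mathbf U\mathbf U^\top)^{-1}\mathbf Uu_1$. Row reduction gives
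$$(\det\Sigma)^{1/2}=|\alpha-z^\top v|\,(\det\mathbf U\mathbf U^\top)^{1/2}.$$
Put $y=(\sum_{i\ge2}\iota_{j(i)}x_i^2)^{1/2}$. Every $\iota_{j(i)}$ exceeds one, $\|M\|_{\rm op}\le1$, and the special rows of $M$ are negligible. Therefore
$$v^\top(\mathbf U\mathbf U^\top)^{-1}v=|v|^2+(\iota-1)|M^\top v|^2+o(|v|^2)\le(1+o(1))y^2.$$
By Cauchy–Schwarz, $|z^\top v|\le(1+o(1))|u_1|y$.

Compare $G$ with the matrix $G'$ whose rows are $\alpha e_s,u_2,u_3,\dots$. It is feasible up to row scaling, which does not affect the loss. Apply the lower bound of Lemma A.1 to each row. For row $1$ take $U=\alpha\tilde S_s$ and $V=u_1^\top\tilde S$. For the other rows take $U=u_i^\top\tilde S$ and $V=x_i\tilde S_s$. In each case $U-\tilde S_{j(i)}\to0$ in $L^2$, uniformly in $i$. Choosing nearly optimal test functions for the finitely many laws gives
$$L_{\rm MI}(G)-L_{\rm MI}(G')\ge\tfrac12\iota_s|u_1|^2+\tfrac12\sigma_s^2y^2-|u_1|y-o(|u_1|^2+y^2).$$
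The quadratic form is positive definite because $\iota_s\sigma_s^2>1$. Optimality forces $u_1=0$ and $y=0$ for large $m$.

**Kurtosis.** For large $m$, component $i$ has nonzero kurtosis with the sign $\varsigma_i$ of $\kappa_{j(i)}$. The loss is therefore smooth near $G$. Let $K_{il}=\varsigma_i\kappa_lG_{il}^3$. Stationarity under rotations of the rows says that $\Theta=GK^\top$ is symmetric. Since $G^\top x=Pe_s=e_s$,
$$\Theta x=KG^\top x=Ke_s. \tag{7}$$
Let $\Omega=\operatorname{diag}(\chi_{j(i)})$. Since $\max_i|r_i|\to0$ and $\|R\|\le C$, we have $K=\Omega\Pi+o(1)$ in operator norm. Relation (3) gives $G\Pi^\top\approx I-MM^\top$. Moreover, $\Omega$ is constant on the bulk rows, which carry all but $o(1)$ of $M$. In operator norm, therefore,
$$\Theta=\Omega^{1/2}(I-MM^\top)\Omega^{1/2}+o(1),$$
and so $v^\top\Theta v\ge-o(|v|^2)$.

Both $x$ and $g_1$ are unit vectors, so $|u_1|=|v|$. The first row of $K$ is $\chi_s\alpha^3e_s^\top+O(|v|^3)$. Hence $v^\top\Theta e_1=\chi_s\alpha^3|v|^2+O(|v|^4)$. Multiplying (7) by $v^\top$ gives
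$$O(|v|^4)=v^\top Ke_s=\alpha\,v^\top\Theta e_1+v^\top\Theta v\ge(\chi_s-o(1))|v|^2.$$
Thus $v=0$ and $u_1=0$ for large $m$. ∎

**Proof of Corollary 3.3.** By Thm. 3.1, at least one noise is retained, and by Thm. 3.2 it is separated. If it is $\varepsilon$, only its own row has $W_{iY}\neq0$, and that row does not involve $\eta$. If it is $\eta$, its own row has $W_{iY}=0$, and no other row involves $\eta$. In both cases (2) gives the claim. ∎

### A.4 Proof of Proposition 3.4

We use a mean-preserving rounding step, in the spirit of Gandhi et al. (2006). The function $\Phi(u)=\sum_l|\kappa_l|u_l^4$ is convex, and an optimum maximizes $\sum_i\Phi(g_i)$.

Write $g_i=x_ie_s+u_i$ as above. Then $|x|=1$, $N^\top u_i=0$, and $u_i^\top u_l=\delta_{il}-x_ix_l$. Order and sign the rows so that $\alpha=x_1=\max_i|x_i|>0$, and suppose that $\alpha<1$.

Let $\zeta$ equal $1/(1+\alpha)$ with probability $(1+\alpha)/2$, and $-1/(1-\alpha)$ otherwise. Then $\mathbb E\zeta=0$, and both values solve $(1-\alpha^2)\zeta^2+2\alpha\zeta=1$. For $i,l\ge2$, the vectors $u_i'=u_i-\zeta x_iu_1$ satisfy
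$$u_i'^\top u_l'=\delta_{il}+x_ix_l\big[(1-\alpha^2)\zeta^2+2\alpha\zeta-1\big]=\delta_{il}.$$
So $e_s,u_2',u_3',\dots$ are the rows of a feasible matrix. By Jensen's inequality, its expected objective is at least $|\kappa_s|+\sum_{i\ge2}\Phi(u_i)$. The original objective is
$$\sum_{i}\Phi(u_i)+|\kappa_s|\sum_ix_i^4\le\sum_{i\ge2}\Phi(u_i)+|\kappa_s|\big[(1-\alpha^2)^2+\alpha^2\big].$$
The bracket is less than one, which contradicts optimality. Hence $\alpha=1$, and $S_s$ is separated. ∎

### A.5 Proof of Proposition 3.5

Let $j(i)$ enumerate the complement of $D$. Minimize $L_{\rm kurt}$ over the compact set of feasible $G$ whose rows have the form $\alpha_ie_{j(i)}+r_i$, with $\alpha_i\geq0$, $r_i\perp e_{j(i)}$ and $|r_i|\le\rho$. On this set the loss equals, up to a constant, $\sum_iF(g_i)$ with
$$F(g_i)=\chi_{j(i)}-|\kappa(g_i^\top S)|=2\chi_{j(i)}|r_i|^2+O(|r_i|^4).$$
For a small fixed $\rho$, this $F$ satisfies (a) and (b) of Lemma A.2 with $q_{jl}=2\chi_j$. Now $Q=qI$, so Step 1 of Appx. A.2 applies to this $D$, and its competitor eventually lies in the set. Steps 2 and 3 give (3) and $\max_i|r_i|\to0$ for the constrained minimizer. The constraints are thus inactive for large $m$, and the minimizer is a local optimum. ∎

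### A.6 Proofs of Theorem 4.1 and Proposition 4.2

**Proof of Theorem 4.1.** The kurtoses are $3$ and $-6/5$, so Thm. 3.1 gives $D=\{\eta,\varepsilon\}$. Put $\ell=d/2+1$. With the natural basis of the kernel, $M$ has $\ell$ rows equal to $\pm(1,0)/\sqrt\ell$ and $\ell$ rows equal to $\pm(0,1)/\sqrt\ell$. By (3), $GE\approx MO$. The entries of these matrices are of order $\ell^{-1/2}$, so we need a sharper, entrywise, estimate.

Let $x=Ge_s$ for $s\in D$. Then $|x|=1$ and $\|x\|_\infty\to0$. Identity (7) used only stationarity and $Pe_s=e_s$, so it holds here. Multiplying it by $G^\top$ gives
$$K^\top x=NN^\top K^\top x+G^\top Ke_s. \tag{8}$$
The last term has norm at most $\frac65\|x\|_\infty^2$. The columns of $G$ have norm at most one, so
$$\sum_{i'\ne i}|G_{i'j(i)}|^3\le(1-\alpha_i^2)^{3/2}\to0$$
uniformly in $i$. Coordinate $j(i)$ of the left side of (8) is therefore $3x_i+o(\|x\|_\infty)$.

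Thus $\|x-M\beta\|_\infty=o(\|x\|_\infty)$ for the bounded vector $\beta=N^\top K^\top x/3$. This implies $\|x\|_\infty=O(\ell^{-1/2})$, and then $\|x-M\beta\|_\infty=o(\ell^{-1/2})$. In particular $x\approx M\beta$, so $\beta$ is within $o(1)$ of the corresponding column of $O$. We conclude that
$$GE=MO+o(\ell^{-1/2})\quad\text{uniformly over entries}. \tag{9}$$

Next replace the two columns $GE$ by $GEO'$, where $O'$ is orthogonal. This preserves feasibility, and all component kurtoses stay positive. The loss changes only through the term $\frac65\sum_{i,l}(GEO')_{il}^4$. By (9), uniformly in $O'$,
$$\ell\sum_{i,l}(GEO')_{il}^4=1+4\big((OO')_{11}^2-\tfrac12\big)^2+o(1).$$
Since $O'=I$ is optimal, $O_{11}^2\to\frac12$. By (9), every entry of $GE$ then has absolute value $(1+o(1))/\sqrt{2\ell}$. Formula (2) completes the proof. ∎

**Proof of Proposition 4.2.** Almost surely, $\Gamma^\top\Gamma/d\to I$, $\max_{j\le d}|\Gamma_j|^2=o(d)$, and the empirical law of the $\Gamma_j$ tends to $\mathcal N(0,I_k)$. Condition 2 of Assumption 3.1 follows, and $N$ can be chosen with bulk block $\approx\Gamma/\sqrt d$.

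Both noises are weak, so they are discarded and have $\sigma_j=1$. Let $O'$ consist of the two corresponding columns of $O$. By (3), the pairs $\sqrt{d/t}\,(G_{i\eta},G_{i\varepsilon})$ differ from $\Gamma_{j(i)}^\top O'$ by errors whose mean square over the bulk rows tends to zero.

Along any subsequence on which $O'$ converges, the empirical law of these pairs therefore tends to $\mathcal N(0,I_2)$. The limit does not depend on the subsequence, so the whole sequence converges. In particular, a vanishing fraction of rows have $W_{iY}=0$. The ratio of two independent standard normal variables is standard Cauchy, and (2) gives the claim. ∎
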